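\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\W{\mathcal{W}}
\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\g{\mathbf{g}}
\def\uu{\mathbf{u}}
\def\dd{\mathbf{d}}
\def\yh{\widehat{\y}}
\def\gh{\widehat{\g}}

\begin{document}
\title{\bf Understanding Two-Stage Label Smoothing\\ by Completing One Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-stage label smoothing algorithm (TSLA) of Xu, Xu, Qian, Li and Jin runs stochastic gradient descent first on smoothed labels and then, with a smaller learning rate, on one-hot labels. Their main theorem bounds the number of steps needed to reach an $\epsilon$-stationary point of a smooth objective under the Polyak-\L ojasiewicz condition. We give a short, self-contained proof with the same constants. We regard every step of both stages as a step with learning rate $1/L$, so that one completed square reduces the analysis to the mean squared error of the search direction. No separate theorem on unbiased gradients, no bias-variance splitting of the smoothed gradient and no geometric series is needed. The hypothesis on the initial point is also removed. We make explicit a restriction on the second learning rate that the original proof uses, and show by example that it cannot simply be omitted.
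\end{abstract}

\section{Introduction}
Label smoothing regularization (LSR) \citep{szegedy} trains a classifier on the mixture $(1-\theta)\y+\theta\yh$ of a one-hot label $\y$ and an auxiliary label $\yh$. \citet{xu} studied its effect on stochastic gradient descent (SGD). A good auxiliary label makes the stochastic gradient more accurate, but in general also makes it biased. Their algorithm TSLA therefore smooths the labels only at the beginning of training. Their main result \citep[Theorem 4]{xu} says that a first stage of logarithmic length, followed by $O(\delta/\epsilon^4)$ one-hot steps, finds an $\epsilon$-stationary point in expectation. Here $\delta$ measures the quality of $\yh$.

The original proof treats the two stages as two algorithms. It combines a variance lemma, a descent analysis for biased gradients, a second descent analysis for unbiased gradients, and an unrolled recursion. Our starting point is that a step along $\g$ with learning rate $a/L$ is also a step along $a\g$ with learning rate $1/L$. The direction $a\g$ is biased, but at learning rate $1/L$ the descent bound depends only on the mean squared error. Thus the inequality needed for the first stage already covers the second. This note contributes the following.
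\begin{itemize}
\item We prove the TSLA theorem from {\bf one completed square}, with the original constants and without the hypothesis on the initial point (Section~\ref{sec:tsla}). The entire argument is in Appendices~\ref{app:lemma} and~\ref{app:tsla}. The convergence bounds for SGD with LSR follow in one more line (Section~\ref{sec:lsr}).
\item We show that the printed statement needs a restriction on the second learning rate, which its proof takes to be at most $1/L$. With that cap, the conclusion holds for {\bf every} $\epsilon>0$ (Sections~\ref{sec:tsla} and~\ref{sec:example}).
\end{itemize}

\section{Related Work}
The closest work is \citet{xu}. The algorithm, the theorems, the choice of parameters and the convexity bound on the error of the smoothed gradient are theirs. So is the plan of bounding the optimality gap at the switch and then telescoping. \citet{chen} reproduced their analysis of LSR and adapted it to alternating smoothed and one-hot labels. We know of no later proof devoted to the TSLA theorem.

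\citet{ajalloeian} developed a general theory of biased SGD, from which another proof can be assembled. Their Lemma 2 is a descent inequality with separate terms for bias and noise, their Theorem 6 unrolls it under the Polyak-\L ojasiewicz condition, and their Lemma 3 telescopes it. We compare with this route in Section~\ref{sec:tsla}.

The individual tools used here are classical. The completed square at learning rate $1/L$ is inequality (2.3) of \citet{friedlander}. Expanding it for a rescaled direction gives inequality (2.8) of \citet{ghadimi}, to whom the bound for a random iterate of unbiased SGD is due. Subtracting the fixed point of a recursion, instead of unrolling it, is done in \citet[proof of Theorem 4.6]{bottou}. We claim no new descent inequality. Our contribution is the shorter route from these tools to the theorem, and each tool is derived below where it is used.

\section{Preliminaries and Notations}
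Let $f(\w;\x)\in\R^K$ be the logits of a model with parameter $\w$ in a convex set $\W\subseteq\R^n$. The objective is
\[
F(\w)=\E_{(\x,\y)}[\ell(\y,f(\w;\x))],\qquad
\ell(\y,f)=-\sum_{i=1}^K y_i\log\frac{\exp(f_i)}{\sum_{j=1}^K\exp(f_j)},
\]
and $F_*=\inf_{\W}F$. We use two properties of the loss: it is linear in the label, and it is positive, so that $F_*\ge0$.

The initial point $\w_0$ is fixed. At step $t$ a fresh triple $(\x_t,\y_t,\yh_t)$ is drawn, whose components may depend on one another. We write
\[
\dd_t=\nabla F(\w_t),\qquad \g_t=\nabla_\w\ell(\y_t,f(\w_t;\x_t)),\qquad \gh_t=\nabla_\w\ell(\yh_t,f(\w_t;\x_t)),
\]
and $\E_t$ for the expectation conditional on the samples drawn before step $t$.

\begin{ass}\label{ass:basic}
There are constants $\sigma,\delta,L>0$ such that:
\begin{itemize}
\item[(i)] $\E_t\,\g_t=\dd_t$, \quad $\E_t\|\g_t-\dd_t\|^2\le\sigma^2$, \quad and \quad $\E_t\|\gh_t-\dd_t\|^2\le\delta\sigma^2$;
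\item[(ii)] $F(\w')-F(\w)\le\langle\nabla F(\w),\w'-\w\rangle+\frac L2\|\w'-\w\|^2$ for all $\w,\w'\in\W$.
\end{itemize}
\end{ass}
\noindent{\bf Remark.} \citet{xu} assume equalities in (i) and an $L$-Lipschitz gradient, which implies (ii). The auxiliary gradient $\gh_t$ may be biased.

\begin{ass}\label{ass:pl}
There is a constant $\mu\in(0,L]$ with $2\mu(F(\w)-F_*)\le\|\nabla F(\w)\|^2$ for all $\w\in\W$.
\end{ass}
\noindent{\bf Remark.} This is the Polyak-\L ojasiewicz (PL) condition \citep{polyak}. The algorithms have no projection step, and like the original proof we take the iterates to lie in $\W$ and $\mu\le L$. Neither is a restriction when $\W=\R^n$. Indeed, $\w'=\w-\nabla F(\w)/L$ in (ii) gives $\|\nabla F(\w)\|^2\le 2L(F(\w)-F_*)$. Hence $\mu\le L$ unless $F$ is constant, in which case there is nothing to prove.

Throughout, the smoothing strength $\theta$ and the resulting error level $v$ are
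\begin{equation}\label{eq:v}
\theta=\frac1{1+\delta},\qquad v=(1-\theta)\sigma^2+\theta\delta\sigma^2=\frac{2\delta\sigma^2}{1+\delta}\le2\delta\sigma^2 .
\end{equation}

\section{Convergence of SGD with LSR}\label{sec:lsr}
Since the loss is linear in the label, an SGD step on the smoothed label $(1-\theta)\y_t+\theta\yh_t$ with learning rate $\eta_1=1/L$ is
\begin{equation}\label{eq:lsr}
\w_{t+1}=\w_t-\frac1L\big((1-\theta)\g_t+\theta\gh_t\big).
\end{equation}
The following bounds are those of \citet[Theorem 3]{xu}. They are proved in Appendix~\ref{app:lsr} and are not needed for the main theorem.

\begin{thm}\label{thm:lsr}
Let Assumption~\ref{ass:basic} hold. Perform $T\ge1$ steps \eqref{eq:lsr}, and draw $R$ independently and uniformly from $\{0,\dots,T-1\}$. Then
\[
\E\|\nabla F(\w_R)\|^2\le\frac{2LF(\w_0)}{T}+2\delta\sigma^2 .
\]
The right-hand side is at most $\epsilon^2$ if $\delta\le\epsilon^2/(4\sigma^2)$ and $T\ge4LF(\w_0)/\epsilon^2$. For any $\delta$, it is at most $4\delta\sigma^2$ if $T\ge LF(\w_0)/(\delta\sigma^2)$.
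\end{thm}
\noindent{\bf Remark.} The term $2\delta\sigma^2$ does not decay with $T$, so this upper bound cannot certify arbitrary accuracy. That is the reason for a second stage.

\section{TSLA: Two Stages, One Inequality}\label{sec:tsla}
TSLA with SGD performs the smoothed step \eqref{eq:lsr} for $0\le t<T_1$, and then the one-hot step
\begin{equation}\label{eq:hot}
\w_{t+1}=\w_t-\eta_2\g_t=\w_t-\frac1L(a\g_t),\qquad a:=\eta_2L,
\end{equation}
for $T_1\le t<T_1+T_2$. It returns $\w_R$, with $R$ drawn independently and uniformly from $\{T_1,\dots,T_1+T_2-1\}$.

For $a\le1$, step \eqref{eq:hot} has the form \eqref{eq:lsr} with smoothing strength $1-a$ and auxiliary gradient zero. There is even a label that produces this gradient: the model's current softmax prediction, held fixed during differentiation. This is the case of equal teacher and student in the distillation gradient formula of \citet{safaryan}. In this sense TSLA smooths its labels and uses learning rate $1/L$ from start to finish, which explains why one inequality suffices.

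\subsection{The Convergence Theorem}
The proof of the main theorem is in Appendix~\ref{app:tsla}.

\begin{thm}\label{thm:tsla}
Let Assumptions~\ref{ass:basic} and~\ref{ass:pl} hold. For all integers $T_1\ge0$, $T_2\ge1$ and all $\eta_2\in(0,2/L)$, the output of TSLA satisfies
\begin{equation}\label{eq:main}
(2-\eta_2L)\,\E\|\nabla F(\w_R)\|^2\le\eta_2L\sigma^2+\frac{v+2\mu F(\w_0)e^{-\mu T_1/L}}{\mu\eta_2T_2}.
\end{equation}
In particular, for every $\epsilon>0$ we have $\E\|\nabla F(\w_R)\|^2\le\epsilon^2$ whenever
\begin{equation}\label{eq:param}
T_1\ge\frac L\mu\log\frac{\mu F(\w_0)(1+\delta)}{\delta\sigma^2},\qquad
\eta_2=\min\Big\{\frac{\epsilon^2}{2L\sigma^2},\frac1L\Big\},\qquad
T_2\ge\frac{8\delta\sigma^2}{\mu\eta_2\epsilon^2}.
\end{equation}
\end{thm}

\noindent{\bf Remark.} For $\epsilon^2\le2\sigma^2$, the parameters and the conclusion are exactly those of \citet[Theorem 4]{xu}, with the stage lengths rounded up to integers. Their hypothesis $\sigma^2\delta/\mu\le F(\w_0)$ is not needed. Their statement sets $\eta_2=\epsilon^2/(2L\sigma^2)$ without a cap, but their proof invokes a descent inequality derived for $\eta_2\le1/L$, so it covers only $\epsilon^2\le2\sigma^2$. Section~\ref{sec:example} shows that the uncapped statement can fail outside this range.

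Table~\ref{tab} compares the arguments. All three bound the error of the smoothed gradient, apply the PL condition in the first stage, and telescope in the second. The original proof expands the smoothness inequality in a different way for each stage. The general theory has a single descent lemma, but separates bias from noise, and the two must then be recombined because Assumption~\ref{ass:basic} controls their sum. The present proof avoids both.

\begin{table}[h]
\centering
\caption{Steps used in proofs of the TSLA theorem.}\label{tab}
\medskip
\begin{tabular}{lccc}
\hline
 & Xu et al. & via Ajalloeian--Stich & this note\\
\hline
Separate descent analysis for each stage & yes & no & no\\
Smoothed gradient split into bias and noise & no & yes & no\\
Descent inequality for a general learning rate & yes & yes & no\\
Geometric series of accumulated errors & yes & yes & no\\
\hline
\end{tabular}
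\end{table}

\section{An Example}\label{sec:example}
We give an instance that satisfies all the printed hypotheses of \citet[Theorem 4]{xu} and violates its conclusion when $\eta_2$ is not capped. Let $K=2$, $\W=\R$ and $\y=\yh=(1,0)$, and let $x=\pm\frac14$ with equal probability. Put $h=1+\frac12(w-x)^2$ and take the logits $f(w;x)=(0,\log(e^h-1))$. The cross-entropy loss is then $h$, its gradient is $w-x$, and $F(w)=\frac{33}{32}+\frac12w^2$. The assumptions hold, with equalities in (i), for
\[
\sigma^2=\tfrac1{16},\qquad\delta=1,\qquad L=1,\qquad\mu=\tfrac13 .
\]
Take $\epsilon=\frac12$ and choose $w_0$ with $F(w_0)=3e^3/32$. This is possible since $3e^3>33$, and it gives $F(w_0)\ge\sigma^2\delta/\mu$. The uncapped parameters are $T_1=9$, $\eta_2=2$ and $T_2=3$. The first stage ends at $w_9=x_8$, and afterwards $w_{t+1}=-w_t+2x_t$. Hence $\E w_t^2=\sigma^2,5\sigma^2,9\sigma^2$ for $t=9,10,11$, and
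\[
\E|F'(w_R)|^2=5\sigma^2=\tfrac5{16}>\tfrac14=\epsilon^2 .
\]
Some restriction on $\eta_2$ is therefore necessary. We do not claim that $1/L$ is the largest admissible cap.

\section{Conclusions}
Both stages of TSLA are gradient descent with learning rate $1/L$ along an inexact direction, and the descent bound for such a step depends only on its mean squared error. This gives the theorem of \citet{xu}, with its original constants, from one completed square.

\appendix
\section{Technical Lemma}\label{app:lemma}
Write $\Delta_t=\E F(\w_t)-F_*\ge0$ and $G_t=\E\|\dd_t\|^2$, and note that $\Delta_0\le F(\w_0)$.

\begin{lemma}\label{lem}
Under Assumption~\ref{ass:basic}, with $0<a<2$,
\[
2L(\Delta_{t+1}-\Delta_t)\le
\begin{cases}
v-G_t&\text{for the smoothed step \eqref{eq:lsr}},\\
a^2\sigma^2-a(2-a)G_t&\text{for the one-hot step \eqref{eq:hot}}.
\end{cases}
\]
\end{lemma}
\begin{proof}
Both steps have the form $\w_{t+1}=\w_t-\uu_t/L$. Assumption~\ref{ass:basic} (ii) gives
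\begin{equation}\label{eq:square}
2L\big(F(\w_{t+1})-F(\w_t)\big)\le\|\uu_t\|^2-2\langle\dd_t,\uu_t\rangle=\|\uu_t-\dd_t\|^2-\|\dd_t\|^2 .
\end{equation}
By Assumption~\ref{ass:basic} (i), the mean squared errors of the two directions satisfy
\begin{align*}
\E_t\|(1-\theta)\g_t+\theta\gh_t-\dd_t\|^2&\le(1-\theta)\sigma^2+\theta\delta\sigma^2=v&&\text{since $\|\cdot\|^2$ is convex},\\
\E_t\|a\g_t-\dd_t\|^2&\le a^2\sigma^2+(1-a)^2\|\dd_t\|^2&&\text{since $\E_t\,\g_t=\dd_t$}.
\end{align*}
Insert these in \eqref{eq:square} and take expectations. In both cases $\|\dd_t\|^2$ has a negative coefficient, so $G_t$ and $\Delta_{t+1}$ are finite by induction on $t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lsr}}\label{app:lsr}
\begin{proof}
Summing the first case of Lemma~\ref{lem} gives $\sum_{t<T}G_t\le2L\Delta_0+Tv\le2LF(\w_0)+2T\delta\sigma^2$. Divide by $T$. The two special cases follow by substitution.
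\end{proof}

\section{Proof of Theorem~\ref{thm:tsla}}\label{app:tsla}
\begin{proof}
For $t<T_1$, Lemma~\ref{lem} and the PL inequality $G_t\ge2\mu\Delta_t$ give
\[
2\mu\Delta_{t+1}-v\le(1-\mu/L)(2\mu\Delta_t-v).
\]
Since $0\le1-\mu/L\le e^{-\mu/L}$ and $2\mu\Delta_0-v\le2\mu F(\w_0)$, it follows that
\[
2\mu\Delta_{T_1}\le v+2\mu F(\w_0)e^{-\mu T_1/L}.
\]
Now sum Lemma~\ref{lem} over the second stage, use $\Delta_{T_1+T_2}\ge0$, and divide by $aT_2=\eta_2LT_2$:
\[
(2-a)\,\E\|\nabla F(\w_R)\|^2\le a\sigma^2+\frac{2\Delta_{T_1}}{\eta_2T_2}.
\]
The last two displays prove \eqref{eq:main}.

Under \eqref{eq:param} we have $2-a\ge1$, $a\sigma^2\le\epsilon^2/2$ and $2\mu F(\w_0)e^{-\mu T_1/L}\le v$. Together with $v\le2\delta\sigma^2$ from \eqref{eq:v}, this gives
\[
\E\|\nabla F(\w_R)\|^2\le\frac{\epsilon^2}{2}+\frac{4\delta\sigma^2}{\mu\eta_2T_2}\le\epsilon^2.\qedhere
\]
\end{proof}

\end{document}
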